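# A PERIOD-TWO THEOREM FOR NEARLY ASYMPTOTICALLY NONEXPANSIVE GRADIENT STEPS AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\psi$ be a continuously differentiable convex function on a real Hilbert space, and suppose that $T=I-\nabla\psi$ is a nearly asymptotically nonexpansive self-mapping of a closed convex set $C$. With no Lipschitz condition on $\nabla\psi$, we prove that $T^{n+2}x-T^nx$ converges strongly for each $x\in C$, and we identify the limit. If $\psi$ attains its minimum on $C$, then the even and odd iterates converge weakly, and the midpoint of their limits is a minimizer. These results extend to proximal gradient steps under an additional assumption, such as uniform continuity of $\nabla\psi$ on $C$. For bounded orbits of gradient steps we give an explicit rate. For every $k>1$, a uniformly $k$-Lipschitzian gradient step can have an orbit of period four.

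**Keywords.** Almost-orbit; Convex minimization; Cyclic monotonicity; Nearly asymptotically nonexpansive mapping; Periodic point.

**2020 Mathematics Subject Classification.** 47H09, 47H05, 47J26, 90C25.

## 1. Introduction

Let $X$ be a real Hilbert space, $C\subseteq X$ a nonempty closed convex set and $\psi:X\to\mathbb R$ a continuously Fréchet differentiable convex function. The problem

$$\text{minimize }\psi(x)\text{ subject to }x\in C\tag{1.1}$$

is usually approached through the gradient step $T=I-\nabla\psi$ or its projected version. Throughout, the step size is absorbed into $\psi$.

If $\nabla\psi$ is $L$-Lipschitz with $L<2$, then $T$ is averaged by the Baillon–Haddad theorem ([2]; see [3], and [11] for open convex domains). Its iterates then converge weakly whenever $\psi$ has a minimizer. For $L=2$ they may oscillate, as $\psi=\|\cdot\|^2$ shows. The standard inequality for smooth convex functions still gives

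$$\|T^2x-x\|^2\le4\big(\psi(x)-\psi(Tx)\big),\tag{1.2}$$

so no period exceeds two. Both facts depend on the Lipschitz constant.

To admit non-Lipschitzian gradients, Sahu and Yao [15, Theorem 4.1] assumed instead that $T$ is a uniformly continuous self-mapping of $C$ which is nearly asymptotically nonexpansive in the sense of [14]. Their strong convergence theorem for a hybrid steepest descent method also assumes that $T^{n+1}y_n-T^ny_n\to0$ along the generated sequences. Its proof applies to any mapping of that class and does not use the fact that $I-T$ is a gradient. The class contains all rotations, so its members can have any period. This suggests the following question.

**Problem 1.1.** Suppose that the gradient step of a convex function is nearly asymptotically nonexpansive. Which long-run behavior can its iterates have?

We show that only a uniform drift and an oscillation of period two can persist. For every $x\in C$,

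$$T^nx-T^{n+2}x\to2w,$$

where $w$ is the element of least norm in the closure of $\operatorname{dom}\psi^*$ (Theorem 3.1). If (1.1) is solvable, then $T^nx-p-(-1)^nv\rightharpoonup0$ for a solution $p$ and a vector $v$ (Theorems 3.2 and 4.1). No rate is imposed on the asymptotic constants. Theorems 3.1 and 3.2 also cover projected and proximal gradient steps, under assumption (H2) below. Theorem 3.3 gives a rate for bounded orbits of gradient steps, and two examples address sharpness.

Three lines of earlier work are close to ours.

- Goles and Olivos [6] proved a period-two theorem for symmetric threshold networks, and Poljak and Turzík [12] extended it by convexity. There a symmetric linear map is followed by a cyclically monotone one, and linearity supplies an energy. Here the forward step is nonlinear and (1.2) is unavailable.
- Weak convergence of iterates in the asymptotic classes is known under an assumption of (weak) asymptotic regularity; see Bruck, Kuczumow and Reich [5]. We prove that the square of a gradient step has this regularity on bounded orbits.
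- Pazy [10] proved convergence of $T^nx/n$ for nonexpansive mappings, and Baillon, Bruck and Reich [1] proved convergence of $T^nx-T^{n+1}x$ for averaged ones. For gradient descent with a Lipschitz gradient in $\mathbb R^d$, the description of the limit through $\operatorname{dom}\psi^*$ can be found in Hirai and Sakabe [7].

The main new step is Proposition 3.1. It averages second derivatives over convex combinations of iterates and shows that the result is a Hankel matrix.

## 2. Preliminaries

Let $X$, $C$ and $\psi$ be as above, and let $h:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Put

$$f=\psi+h,\qquad T=\operatorname{prox}_h\circ(I-\nabla\psi).$$

Gradient steps correspond to $h=0$. The mapping $T$ is continuous, its fixed points are the minimizers of $f$, and

$$x-Tx-\nabla\psi(x)\in\partial h(Tx)\quad\text{for all }x\in X\tag{2.1}$$

(see [3]). We write $f^*$ for the Fenchel conjugate of $f$. We shall use the identity

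$$y_n\rightharpoonup z,\ \ \|y_n-z\|\to r\quad\Longrightarrow\quad\|y_n-y\|^2\to r^2+\|z-y\|^2\ \text{ for all }y\in X.\tag{2.2}$$

**Lemma 2.1.** *Let $\|\cdot\|_0$ be a uniformly convex norm and $t\in[0,1]$. Suppose that $\|u_n-v_n\|_0\to\rho$, $\limsup\|y_n-u_n\|_0\le t\rho$ and $\limsup\|y_n-v_n\|_0\le(1-t)\rho$. Then $\|y_n-(1-t)u_n-tv_n\|_0\to0$.*

*Proof.* We may assume $0<t<1$. The vectors $\xi_n=(y_n-u_n)/t$ and $\zeta_n=(v_n-y_n)/(1-t)$ have norms at most $\rho+o(1)$, and $\|t\xi_n+(1-t)\zeta_n\|_0\to\rho$. Uniform convexity gives $t(1-t)(\xi_n-\zeta_n)\to0$, which is the assertion. □

### 2.1. Cyclically monotone operators

A mapping $\alpha$ is *cyclically monotone* if $\sum_{l=0}^{k-1}\langle\alpha(s^l),s^{l+1}-s^l\rangle\le0$ for all points $s^0,\dots,s^k=s^0$ of its domain. Subgradients of a convex function satisfy these inequalities.

**Lemma 2.2.** *Let $Q\subset\mathbb R^d$ be an open cube, $\alpha:Q\to\mathbb R^d$ bounded and cyclically monotone, and $0\le\varphi\in C_c^\infty(Q)$. Then $\alpha$ is Lebesgue measurable, and the matrix $\big(-\int\alpha_i\,\partial_j\varphi\big)_{i,j}$ is symmetric and positive semidefinite.*

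*Proof.* By Rockafellar's theorem [13, Theorem 24.8], $\alpha$ is a selection of $\partial\Phi$ for a convex function $\Phi$ that is finite on $Q$. Thus $\Phi$ is locally Lipschitz on $Q$ and $\alpha=\nabla\Phi$ almost everywhere. The matrix equals $\big(\int\Phi\,\partial_i\partial_j\varphi\big)_{i,j}$. This is the Hessian at $0$ of the smooth convex function $y\mapsto\int\Phi(s+y)\varphi(s)\,ds$. □

### 2.2. Asymptotically nonexpansive type mappings

A self-mapping $T$ of $C$ is *nearly asymptotically nonexpansive* [14] if there are $\eta_n\ge1$ and $a_n\ge0$ with $\eta_n\to1$, $a_n\to0$ and

$$\|T^nx-T^ny\|\le\eta_n(\|x-y\|+a_n)\quad\text{for all }x,y\in C,\ n\ge1.\tag{2.3}$$

It is *uniformly $k$-Lipschitzian* if all its iterates are $k$-Lipschitz.

**Example 2.1.** Let $\phi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\phi(r)=r$ for $r\le1$ and $\phi(r)<r$ for $r>1$. Take $h=0$ and

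$$\psi(x)=\tfrac12\|x\|^2+\int_0^{\|x\|}\phi(r)\,dr,\qquad C=\{x:\|x\|\le2\}.$$

Then $T^nx=(-1)^n\phi^n(\|x\|)x/\|x\|$ for $x\ne0$, where $\phi^n$ is the $n$th iterate of $\phi$. If $\Pi$ is the projection onto the unit ball, then $\|T^nx-(-1)^n\Pi x\|\le\phi^n(2)-1\to0$ on $C$. Hence (2.3) holds with $\eta_n=1$. One may choose $\phi$ to be Lipschitz on no subinterval of $[1,2]$. Thus non-Lipschitzian gradients and orbits of period two both occur in Problem 1.1.

Most of our arguments need less than (2.3). We use the following assumptions.

**(H1)** $T(C)\subseteq C$, and there is an equivalent uniformly convex norm $\|\cdot\|_0$ on $X$ such that

$$\limsup_{n\to\infty}\|T^nx-T^ny\|_0\le\|x-y\|_0\quad\text{for all }x,y\in C.$$

**(H2)** At least one of the following holds:

- (i) $h=0$;
- (ii) $\nabla\psi$ is uniformly continuous on $C$;
- (iii) $\nabla\psi$ is bounded on bounded subsets of $C$, and some orbit in $C$ is bounded.

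A nearly asymptotically nonexpansive self-mapping satisfies (H1) with $\|\cdot\|_0=\|\cdot\|$. Under (H1), one bounded orbit in $C$ makes all orbits in $C$ bounded.

We call a sequence $u=\{u_n\}$ in $C$ an *almost-orbit* if

$$\varepsilon_n(u):=\limsup_{m\to\infty}\|T^mu_n-u_{n+m}\|_0\to0.$$

Every orbit is an almost-orbit. This is a variant of a notion of Bruck [4], and parts (a) and (b) below adapt standard arguments of nonlinear ergodic theory (see [4, 8]).

**Lemma 2.3.** *Assume (H1), and let $u,v$ be almost-orbits. Then:*

**(a)** *$\|u_n-v_n\|_0$ has a finite limit.*

**(b)** *$(1-t)u+tv$ is an almost-orbit for each $t\in[0,1]$.*

**(c)** *There are $z_n\in C$ with $z_n-u_n\to0$ and $Tz_n-u_{n+1}\to0$.*

*Proof.* (a) By (H1),

$$\limsup_m\|u_m-v_m\|_0\le\|u_n-v_n\|_0+\varepsilon_n(u)+\varepsilon_n(v).$$

The left side is therefore finite. Taking the lower limit in $n$ shows that the limit exists; call it $\rho$.

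(b) Put $y=(1-t)u+tv$. By (H1),

$$\begin{aligned}\limsup_m\|T^my_n-u_{n+m}\|_0&\le t\|u_n-v_n\|_0+\varepsilon_n(u),\\ \limsup_m\|T^my_n-v_{n+m}\|_0&\le(1-t)\|u_n-v_n\|_0+\varepsilon_n(v).\end{aligned}$$

The right sides tend to $t\rho$ and $(1-t)\rho$. For large $n$, choose $m=m(n)$ so that both bounds hold up to $1/n$ and $\|T^my_n-y_{n+m}\|_0\ge\varepsilon_n(y)-1/n$. Lemma 2.1 gives $\varepsilon_n(y)\to0$.

(c) Choose $n_k$ with $\varepsilon_{n_k}(u)<1/k$. Then choose $J_1<J_2<\cdots$ with $J_k\ge n_k$ and $\|T^{n-n_k}u_{n_k}-u_n\|_0<1/k$ for all $n\ge J_k$. Set $z_n=T^{n-n_k}u_{n_k}$ for $J_k\le n<J_{k+1}$, and $z_n=u_n$ for $n<J_1$. □

## 3. Main results

For an initial point $x$, write $x_n=T^nx$ and $d_n=x_{n+1}-x_n$. The following proposition contains the main step.

**Proposition 3.1.** *Assume (H1) and (H2). Then $d_{n+2}-d_n\to0$ for every $x\in C$.*

*Proof.* By Lemma 2.3(a), $D=\sup_n\|d_n\|$ is finite. The sequence

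$$d_{n+2}-d_n=(x_{n+3}+x_n)-(x_{n+2}+x_{n+1})$$

is twice the difference of two almost-orbits, so its $\|\cdot\|_0$-norm converges. It suffices to show that $\mu:=\liminf_n\|d_{n+2}-d_n\|^2$ is zero.

*Step 1: a cube of almost-orbits.* Fix an even integer $N\ge2$. For $s=(s_0,\dots,s_N)\in[0,1]^{N+1}$, put

$$u_n(s)=\frac1{N+1}\sum_{j=0}^N(x_{n+j}+s_jd_{n+j}).$$

This is an almost-orbit by Lemma 2.3(b). Take $z_n(s)$ from Lemma 2.3(c), and set

$$g_n(s)=\nabla\psi(z_n(s)),\qquad b_n(s)=z_n(s)-Tz_n(s)-g_n(s)\in\partial h(Tz_n(s)).$$

There is a constant $K$, independent of $N$ and $s$, such that

$$\limsup_n\|g_n(s)-g_n(0)\|\le K.\tag{3.1}$$

To see this, note that $\|u_n(s)-u_n(0)\|\le D$. In case (i) of (H2), $g_n(s)=u_n(s)-u_{n+1}(s)+o(1)$, so $K=2D$ works. In case (ii), take the modulus of continuity of $\nabla\psi|_C$ at $D+1$, which is finite because $C$ is convex. In case (iii), $z_n(s)$ is eventually within distance $1$ of the convex hull of the bounded orbit of $x$.

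*Step 2: two cyclically monotone maps.* Let $\operatorname{LIM}$ be a Banach limit in $n$. Define

$$\begin{aligned}\Gamma_{ij}&=\operatorname{LIM}\langle d_{n+i},d_{n+j}\rangle,\\ \alpha_i(s)&=(N+1)\operatorname{LIM}\langle g_n(s)-g_n(0),d_{n+i}\rangle&&(0\le i\le N+1),\\ \beta_i(s)&=(N+1)\operatorname{LIM}\langle b_n(s)-b_n(0),d_{n+i+1}\rangle&&(0\le i\le N).\end{aligned}$$

Then $\Gamma_{i+1,j+1}=\Gamma_{ij}=\Gamma_{ji}$ and $|\alpha_i|\le(N+1)KD$. Since $g_n(s)+b_n(s)=u_n(s)-u_{n+1}(s)+o(1)$,

$$\alpha_{i+1}(s)+\beta_i(s)=\sum_{j=0}^N(\Gamma_{i+1,j}-\Gamma_{ij})s_j\qquad(0\le i\le N).\tag{3.2}$$

For a cycle $s^0,\dots,s^k=s^0$, convexity of $\psi$ gives

$$\sum_{l}\big\langle g_n(s^l)-g_n(0),\,z_n(s^{l+1})-z_n(s^l)\big\rangle\le0.$$

By (3.1), we may replace $z_n$ by $u_n$ at a cost of $o(1)$. Applying $\operatorname{LIM}$ shows that $(\alpha_0,\dots,\alpha_N)$ is cyclically monotone. The same argument with $h$, $b_n$, $Tz_n$ and $u_{n+1}$ shows that $(\beta_0,\dots,\beta_N)$ is cyclically monotone. Both maps are bounded, and they are measurable by Lemma 2.2. By (3.2), $\alpha_{N+1}$ is measurable too.

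*Step 3: a Hankel matrix.* Fix a probability density $\varphi_0\in C_c^\infty(0,1)$, independent of $N$. Put $\kappa=\int|\varphi_0'|$ and $\varphi(s)=\prod_j\varphi_0(s_j)$, and define

$$A_{ij}=-\int\alpha_i\,\partial_j\varphi,\qquad B_{ij}=-\int\beta_i\,\partial_j\varphi.$$

By Lemma 2.2, both matrices are symmetric and positive semidefinite on the indices $0,\dots,N$. Integrating (3.2) against $-\partial_j\varphi$ yields

$$H_{ij}:=\Gamma_{ij}+B_{ij}=\Gamma_{i+1,j}-A_{i+1,j}\qquad(0\le i,j\le N).$$

The first expression shows that $H$ is symmetric. The second shows that $H_{i,j+1}=H_{j,i+1}$ for $i,j\le N-1$. Hence $H_{i,j+1}=H_{i+1,j}$, and in particular $H_{k,k+2}=H_{k+1,k+1}$.

Write $c_k=H_{kk}$. Since $B$ is positive semidefinite, for $0\le k\le N-2$ we have

$$c_k-2c_{k+1}+c_{k+2}=H_{kk}-2H_{k,k+2}+H_{k+2,k+2}\ge\operatorname{LIM}\|d_{n+k+2}-d_{n+k}\|^2\ge\mu.$$

Thus $k\mapsto c_k-\mu k^2/2$ is convex. The two expressions for $H$ also give $0\le c_k\le D^2+\kappa KD(N+1)$. Consequently,

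$$\frac{\mu N^2}4\le c_0+c_N-2c_{N/2}\le2D^2+2\kappa KD(N+1).$$

Letting $N\to\infty$ gives $\mu=0$. □

We next identify the drift. No minimizer is assumed to exist.

**Theorem 3.1.** *Assume (H1) and (H2). Let $w$ be the element of least norm in the closure of $\operatorname{dom}f^*$, and let $x\in C$. Then:*

**(a)** *$T^nx/n\to-w$.*

**(b)** *If $w=0$, in particular if $f$ is bounded below or the orbit is bounded, then $T^{n+2}x-T^nx\to0$. Every periodic point in $C$ has period one or two.*

**(c)** *If (H1) holds with the Hilbert norm, then $T^nx-T^{n+2}x\to2w$.*

*Proof.* Put $g_n=\nabla\psi(x_n)$ and $b_{n+1}=-d_n-g_n$, so that $b_{n+1}\in\partial h(x_{n+1})$ by (2.1). Let $w_n=(x_n-x_{n+2})/2$. This sequence is bounded, and $w_{n+1}-w_n\to0$ by Proposition 3.1. Since

$$-d_n=g_n+b_{n+1}\in\operatorname{dom}\psi^*+\operatorname{dom}h^*\subseteq\operatorname{dom}f^*,$$

convexity gives $w_n\in\operatorname{dom}f^*$. Therefore

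$$\langle w,w_n-w\rangle\ge0.\tag{3.3}$$

By (H2), $g_n-g_{n-1}$ is bounded. Hence the subgradients $\xi_n=g_n+b_n=g_n-g_{n-1}-d_{n-1}\in\partial f(x_n)$ are bounded. They satisfy $\xi_n+\xi_{n+1}=2w_n+b_n-b_{n+2}$.

For $n\ge3$, set $V_n=f(x_{n-2})+2f(x_{n-1})+f(x_n)$. Then

$$\begin{aligned}V_{n+1}-V_n&=\big(f(x_n)-f(x_{n-2})\big)+\big(f(x_{n+1})-f(x_{n-1})\big)\\&\le-2\langle\xi_n,w_{n-2}\rangle-2\langle\xi_{n+1},w_{n-1}\rangle\\&=-4\|w_n\|^2-\langle b_n-b_{n+2},x_n-x_{n+2}\rangle+o(1)\\&\le-4\|w_n\|^2+o(1),\end{aligned}$$

where the last line uses monotonicity of $\partial h$.

On the other hand, $x_n=-\sum_{k<n}w_k+O(1)$. For $q\in\operatorname{dom}f^*$, the Fenchel–Young inequality thus gives $V_n\ge-4\sum_{k<n}\langle q,w_k\rangle-O(1)$. Comparing the two estimates,

$$\limsup_n\frac1n\sum_{k<n}\langle w_k,w_k-q\rangle\le0.$$

As $\{w_k\}$ is bounded, this also holds for $q=w$. Subtracting (3.3), we obtain

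$$\frac1n\sum_{k<n}\|w_k-w\|^2\to0.$$

This proves (a), and shows that a subsequence of $\{w_n\}$ tends to $w$. By Lemma 2.3(a), $\|w_n\|_0$ converges, so its limit is $\|w\|_0$. Part (b) follows. For (c), note that (3.3) gives $\|w_n-w\|^2\le\|w_n\|^2-\|w\|^2\to0$. □

**Theorem 3.2.** *Suppose that $C$ contains a minimizer of $f$ and that one of the following holds:*

**(a)** *$X$ is finite-dimensional and (H1) holds;*

**(b)** *$T$ is a nearly asymptotically nonexpansive self-mapping of $C$ and (H2) holds.*

*Then for each $x\in C$ there are a minimizer $p$ of $f$ and a vector $v$, with $p\pm v\in C$, such that*

$$T^nx-p-(-1)^nv\rightharpoonup0\qquad\text{and}\qquad T(p+tv)=p-tv\quad(|t|\le1).$$

*Proof.* Since $T$ has a fixed point in $C$, all orbits in $C$ are bounded. In case (a), (H2)(iii) holds. So in both cases Theorem 3.1 gives $x_{n+2}-x_n\to0$. Let $z\in C$ be a weak cluster point of $\{x_{2n}\}$.

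In case (a), continuity gives $T^2z=z$. The convergent sequence $\|x_n-T^nz\|_0$ has a subsequence tending to zero, so $x_n-T^nz\to0$.

In case (b), we follow Opial's method [9] (compare [5]). Choose even $n_j$ with $x_{n_j}\rightharpoonup z$ and $\|x_{n_j}-z\|\to r$. For fixed $k$, we have $T^{2k}x_{n_j}-x_{n_j}\to0$. By (2.2) and (2.3),

$$r^2+\|z-T^{2k}z\|^2=\lim_j\|T^{2k}x_{n_j}-T^{2k}z\|^2\le\eta_{2k}^2(r+a_{2k})^2.$$

Thus $T^{2k}z\to z$, and $T^2z=z$ by continuity. By Lemma 2.3(a), $\|x_{2n}-z\|$ converges. This holds for every weak cluster point, so (2.2) shows that there is only one. Hence $x_{2n}\rightharpoonup z$.

Likewise $x_{2n+1}\rightharpoonup z'$, where $T^2z'=z'$ and $r'=\lim\|x_{2n+1}-z'\|$ exists. The sequences $\|x_n-T^nz\|$ and $\|x_{n+1}-T^nz'\|$ converge. Comparing their even and odd terms gives

$$r^2=r'^2+\|z'-Tz\|^2,\qquad r'^2=r^2+\|z-Tz'\|^2,$$

so $z'=Tz$.

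In either case, put $p=(z+Tz)/2$ and $v=(z-Tz)/2$. Compare the orbit of $p+tv$ with those of $p\pm v$. By (H1) and Lemma 2.1, $T^n(p+tv)-p-(-1)^ntv\to0$. Continuity now gives $T(p+tv)=p-tv$. Taking $t=0$ shows that $p$ minimizes $f$. □

For gradient steps, a different argument gives a rate. It obtains a substitute for (1.2) by refining Riemann sums, in the manner of Young's integral [16].

**Theorem 3.3.** *Let $T=I-\nabla\psi$, and let the orbit of $x$ have diameter at most $D$, where $D>0$. Suppose that an integer $M\ge1$ and a number $\varepsilon\in(0,1]$ satisfy*

$$\|T^ky-T^kz\|\le\|y-z\|+\varepsilon D\tag{3.4}$$

*for all $k\ge M$ and all $y,z$ in the convex hull of this orbit. Then*

$$\|T^{n+2}x-T^nx\|^2\le D^2\Big(\frac{48M}{n}+72\,\varepsilon\log_2\frac2\varepsilon\Big)\quad\text{for all }n\ge1.\tag{3.5}$$

*Proof.* Replacing $\psi$ by $D^{-2}\psi(D\,\cdot)$, we may take $D=1$. Put $\ell_n=\|d_n\|\le1$ and $\sigma_n=\|x_{n+2}-x_n\|\le1$. Fix $k\ge0$, let $j=k+M$, and consider the path $z(t)=T^M(x_k+td_k)$, $0\le t\le1$, from $x_j$ to $x_{j+1}$.

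For $N$ a power of two, divide $[0,1]$ into $N$ equal intervals. For such an interval $[a,b]$, put $p=z(b)-z(a)$ and $q=Tz(b)-Tz(a)$. By (3.4),

$$\|p\|,\ \|q\|\le(\ell_k+N\varepsilon)/N.\tag{3.6}$$

With sums running over these $N$ intervals, define

$$I_N=\tfrac12\sum\langle\nabla\psi(z(a))+\nabla\psi(z(b)),p\rangle,\qquad E_N=N\sum(\|p\|^2+\|q\|^2),$$

and $\Delta_N=2(\ell_k+N\varepsilon)^2-E_1$. By the Cauchy–Schwarz inequality and (3.6), $E_1\le E_N\le E_1+\Delta_N$. Also $\Delta_N\le\Delta_{2N}$, and

$$E_1=\ell_j^2+\ell_{j+1}^2,\qquad I_1=-\tfrac14(\sigma_j^2+\ell_j^2-\ell_{j+1}^2).\tag{3.7}$$

Convexity of $\psi$ gives

$$\psi(x_{j+1})-\psi(x_j)\le I_N+\tfrac12\sum\langle p-q,p\rangle\le I_N+\frac{(\ell_k+N\varepsilon)^2}N.\tag{3.8}$$

Now halve each interval, writing $p=p_1+p_2$ and $q=q_1+q_2$. Set $p'=p_1-p_2$ and $q'=q_1-q_2$. Direct expansion gives

$$\begin{aligned}I_{2N}-I_N&=\tfrac12\sum\big(\langle q_2,p_1\rangle-\langle q_1,p_2\rangle\big)\\&=\tfrac14\sum\big(\langle p'-q',p+q\rangle-\langle p',p\rangle+\langle q',q\rangle\big).\end{aligned}$$

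By the parallelogram law and the inequality $N\sum\|p-q\|^2\ge\|d_j-d_{j+1}\|^2=2E_1-\sigma_j^2$,

$$N\sum\|p'-q'\|^2\le2(E_{2N}-E_N)\le2\Delta_{2N},\qquad N\sum\|p+q\|^2\le\sigma_j^2+2\Delta_{2N}.$$

With $\lambda=(\ell_k+2N\varepsilon)/(2N)$, (3.6) gives

$$|\langle p',p\rangle|=\big|\|p_1\|^2-\|p_2\|^2\big|\le2\lambda^2-\|p_1\|^2-\|p_2\|^2,$$

and similarly for $q$. Hence $N\sum(|\langle p',p\rangle|+|\langle q',q\rangle|)\le\Delta_{2N}/2$. Using $\langle u,v\rangle\le\|u\|^2+\|v\|^2/4$ with $u=p'-q'$ and $v=p+q$, we arrive at

$$I_{2N}-I_N\le\frac{\sigma_j^2}{16N}+\frac{3\Delta_{2N}}{4N}.\tag{3.9}$$

Let $R=\lfloor\log_2(1/\varepsilon)\rfloor$ and $\delta_k=2\ell_k^2-\ell_{k+M}^2-\ell_{k+M+1}^2$. For $2N\le2^R$, we have $\Delta_{2N}\le\delta_k+12N\varepsilon$. Sum (3.9) over these $N$, and apply (3.8) with $N=2^R$, where its last term is at most $8\varepsilon$. Together with (3.7), this gives

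$$\sigma_j^2\le8\big(\psi(x_j)-\psi(x_{j+1})\big)+2(\ell_{j+1}^2-\ell_j^2)+12(1-2^{-R})\delta_k+(72R+64)\varepsilon.$$

Now sum over $k=0,\dots,m-1$. We have $\sum\delta_k\le2M+1$ and $\psi(x_M)-\psi(x_{M+m})\le\langle-d_M,x_M-x_{M+m}\rangle\le1$. Therefore

$$\sum_{j=M}^{M+m-1}\sigma_j^2\le46M+m(72R+64)\varepsilon.$$

If $n<48M$, then (3.5) is trivial. Otherwise take $m=n-2M$. For each $j$ in the last sum, (3.4) gives $\sigma_n\le\sigma_j+\varepsilon$, and so $\sigma_n^2\le\sigma_j^2+2\varepsilon$. Thus

$$\sigma_n^2\le\frac{46M}{n-2M}+(72R+66)\varepsilon\le\frac{48M}n+72\,\varepsilon\log_2\frac2\varepsilon.\qquad\square$$

The first example shows that the order $1/n$ in (3.5) cannot be improved uniformly in the dimension.

**Example 3.1.** Let $e_0,\dots,e_n$ be an orthonormal basis of $\mathbb R^{n+1}$. For $0\le k\le n+1$, put

$$m_k=-\sum_{i<k}(-1)^ie_i,\qquad u_k=(-1)^k\sum_{i=k}^ne_i.$$

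Let $\Pi$ be the projection onto the convex hull of the points $m_k$, and let $\psi(x)=\|x-\Pi x\|^2$. Then $T=2\Pi-I$ is nonexpansive. Since $\langle u_k,m_j-m_k\rangle\in\{0,-1\}$ for all $j,k$, we have $\Pi(m_k+u_k)=m_k$. Also $m_k-u_k=m_{k+1}+u_{k+1}$ for $k\le n$.

The orbit of $u_0$ is therefore $x_k=m_k+u_k$ for $k\le n+1$, and it is constant afterwards. As $T0=0$, its diameter is at most $D=2\sqrt{n+1}$. Condition (3.4) holds with $M=1$ and every $\varepsilon$, while

$$\|x_{n+2}-x_n\|^2=4=D^2/(n+1).$$

The second example shows that the asymptotic Lipschitz constant $1$ in (H1) cannot be replaced by any $k>1$. It also shows that the dependence on $\varepsilon$ in (3.5) is optimal up to the logarithm.

**Example 3.2.** Let $\rho:\mathbb R\to[0,1]$ be smooth, even and nondecreasing on $[0,\infty)$, with $\rho(t)=0$ for $|t|\le1$ and $\rho(t)=1$ for $|t|\ge2$. For small $\theta>0$, put $r=\theta\rho$ and define on $\mathbb R^2$

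$$\psi(t,y)=t^2+\frac{y^2}2-\frac{\operatorname{sgn}t}2\,\big(1-\rho(y)\big)\Big(y^2-(|y|-r(t))_+^2\Big).$$

The last term vanishes for $|t|\le1$, and $\nabla\psi$ is Lipschitz. The Hessian equals $\operatorname{diag}(2,1-\operatorname{sgn}t)$ where $|y|<r(t)$, and $\operatorname{diag}(2,1)+O(\theta)$ where $|y|>r(t)$. Hence $\psi$ is convex and $T=I-\nabla\psi$ is $(1+O(\theta))$-Lipschitz. On $C=[-3,3]\times[-\theta,\theta]$,

$$T(t,y)=\Big(-t+|r'(t)|\,(|y|-r(t))_+,\ \operatorname{sgn}(ty)\min\{|y|,r(t)\}\Big),$$

and $T(C)\subseteq C$.

Let $A=\{(t,y)\in C:|y|\le r(t)\}$. On $A$ we have $T(t,y)=(-t,y\operatorname{sgn}t)$, so $T^2(t,y)=(t,-y)$. Points of $C$ with $t\le1$ are mapped into $A$, and the remaining points are mapped to points with $t\le1$. Thus $T^2(C)\subseteq A$, and on $C$ every iterate equals one of $T,\dots,T^5$. It follows that $T$ is uniformly $(1+O(\theta))$-Lipschitzian on $C$. Yet $(2,\theta)$ has period four, and its orbit satisfies $\|x_{n+2}-x_n\|^2=4\theta^2$ for all $n$.

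Finally, the first component of $T$ on $C$ is $-t+O(\theta^2)$. For two points of $C$ differing by $(\Delta t,\Delta y)$, the squared difference of the second components of their images is at most

$$\big(|\Delta y|+O(\theta)|\Delta t|\big)^2\le|\Delta y|^2+O(\theta^2)|\Delta t|.$$

So $T$, and hence each of its iterates, increases distances in $C$ by at most $O(\theta^2)$. Thus (3.4) holds for this orbit with $D=5$, $M=1$ and $\varepsilon=O(\theta^2)$.

## 4. Applications

We return to problem (1.1), and denote its solution set by $\mathbb S$. The hypotheses of the next theorem are assumptions (A5) and (A6) of [15], without uniform continuity.

**Theorem 4.1.** *Suppose that $T=I-\nabla\psi$ is a nearly asymptotically nonexpansive self-mapping of $C$ and that $\mathbb S\ne\emptyset$. Then:*

**(a)** *There is a nonexpansive retraction $P$ of $C$ onto $\mathbb S$ such that $\frac12(T^nx+T^{n+1}x)\rightharpoonup Px$ for all $x\in C$.*

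**(b)** *For each $x\in C$, either $T^nx\rightharpoonup Px$, or there is $v\ne0$ with $Px\pm v\in C$ and*

$$\psi(Px+tv)=\min\psi+t^2\|v\|^2\quad(|t|\le1).$$

**(c)** *$\|T^{n+2}y_n-T^ny_n\|\to0$ for every bounded sequence $\{y_n\}$ in $C$. If $\eta_n-1+a_n=O(n^{-\tau})$ for some $\tau>0$, then*

$$\|T^{n+2}y_n-T^ny_n\|^2=O\big(n^{-\tau/(1+\tau)}\log n\big).$$

*Proof.* If $z\in\mathbb S$, then $0\le\langle\nabla\psi(z),Tz-z\rangle=-\|\nabla\psi(z)\|^2$. Hence $\mathbb S=C\cap\operatorname{Fix}(T)$, and Theorem 3.2 applies. Let $Px$ be the point $p$ given there. Then $P$ fixes $\mathbb S$, and it is nonexpansive by (2.3) and weak lower semicontinuity of the norm. This proves (a).

The identity $T(p+tv)=p-tv$ says that $\nabla\psi(p+tv)=2tv$. Integration gives (b).

For (c), condition (2.3) and the existence of a fixed point bound the diameters of the orbits of all $y_n$ by one number $D>0$. For these orbits, (3.4) holds whenever

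$$\varepsilon\ge\sup_{k\ge M}(\eta_k-1+\eta_ka_k/D).$$

The right side tends to zero as $M\to\infty$, so (3.5) gives the first assertion. For the second, take $M=\lceil n^{1/(1+\tau)}\rceil$ and let $\varepsilon$ be a suitable multiple of $M^{-\tau}$. □

Thus the two-step version of the regularity assumption (A4) of [15] is automatic. The one-step version can fail along bounded sequences, by Example 2.1. Part (a) solves (1.1) with one gradient evaluation per step and no condition on the speed at which $\eta_n\to1$ and $a_n\to0$. Unlike [15, Theorem 4.1], it gives only weak convergence and does not select a prescribed solution.

The proof also shows that, under these hypotheses, every solution of (1.1) minimizes $\psi$ on all of $X$. The projected step removes this restriction.

**Theorem 4.2.** *Let $P_C$ be the metric projection onto $C$. Suppose that $\mathbb S\ne\emptyset$, that $\nabla\psi$ is bounded on bounded subsets of $C$, and that $T=P_C(I-\nabla\psi)$ is nearly asymptotically nonexpansive on $C$. Then for each $x\in C$, the sequences $\{T^{2n}x\}$ and $\{T^{2n+1}x\}$ converge weakly, and the midpoint of their limits belongs to $\mathbb S$.*

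*Proof.* Let $h$ be the indicator function of $C$. Then $\operatorname{Fix}(T)=\mathbb S$, so (H2)(iii) holds. Apply Theorem 3.2(b). □

## 5. Conclusion

If the gradient step of a continuously differentiable convex function is a nearly asymptotically nonexpansive self-mapping of a closed convex set containing a minimizer, then every orbit in that set weakly approaches a cycle of length at most two centered at a minimizer. This fails for uniformly $k$-Lipschitzian gradient steps for every $k>1$. We have not determined whether (H2) can be omitted when $h\ne0$, or whether the logarithm and the linear dependence on $M$ in (3.5) are necessary.

## References

[1] J.B. Baillon, R.E. Bruck, S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, Houston J. Math. 4 (1978), 1–9.

[2] J.B. Baillon, G. Haddad, Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, Israel J. Math. 26 (1977), 137–150.

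[3] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edition, Springer, 2017.

[4] R.E. Bruck, A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces, Israel J. Math. 32 (1979), 107–116.

[5] R.E. Bruck, T. Kuczumow, S. Reich, Convergence of iterates of asymptotically nonexpansive mappings in Banach spaces with the uniform Opial property, Colloq. Math. 65 (1993), 169–179.

[6] E. Goles, J. Olivos, Periodic behaviour of generalized threshold functions, Discrete Math. 30 (1980), 187–189.

[7] H. Hirai, K. Sakabe, Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems, arXiv:2404.09746.

[8] I. Miyadera, Nonlinear ergodic theorems for semigroups of non-Lipschitzian mappings in Banach spaces II, Math. J. Okayama Univ. 43 (2001), 123–135.

[9] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), 591–597.

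[10] A. Pazy, Asymptotic behavior of contractions in Hilbert space, Israel J. Math. 9 (1971), 235–240.

[11] P. Pérez-Aros, E. Vilches, An enhanced Baillon–Haddad theorem for convex functions on convex sets, arXiv:1904.04885.

[12] S. Poljak, D. Turzík, On an application of convexity to discrete systems, Discrete Appl. Math. 13 (1986), 27–32.

[13] R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[14] D.R. Sahu, Fixed points of demicontinuous nearly Lipschitzian mappings in Banach spaces, Comment. Math. Univ. Carolin. 46 (2005), 653–666.

[15] D.R. Sahu, J.C. Yao, A generalized hybrid steepest descent method and applications, J. Nonlinear Var. Anal. 1 (2017), 111–126.

[16] L.C. Young, An inequality of the Hölder type, connected with Stieltjes integration, Acta Math. 67 (1936), 251–282.
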